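# Limits of Lattice Option Pricing: Nodes, Realized Factors and Plain Basket Options

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note studies how sparse a pricing lattice can be. Its main tool is an entropy inequality that is sharp up to a constant. If a martingale ends in one of $n$ points, then on a typical path the first $r$ principal components of its realized covariance leave unexplained at most $O(r^{-1}\log n)$ times the expected total variance. The inequality is applied to $d$ independent Wiener factors and to lattices whose transition probabilities do not depend on the option. Pricing long-only basket puts and calls with up to two exercise dates and two strikes to accuracy $\varepsilon$ requires $\log n$ of order $\min(d,1/\varepsilon)$, up to powers of $\log(1/\varepsilon)$. A random lattice of this size, or a nonrandom one $d$ times larger, prices all Bermudan basket options with convex 1-Lipschitz payoffs.

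> Remember that all models are wrong; the practical question is how wrong do they have to be to not be useful.
>
> George Box and Norman Draper, *Empirical Model-Building and Response Surfaces*

## 1 Introduction

A lattice is built once and then prices a whole book of options. Its weights are probabilities, so a larger payoff never receives a smaller price. The trouble is its size. With $d$ factors and $N$ steps, the economical lattice of He (1990) has $\binom{N+d}{d}$ terminal nodes. For twenty factors and a hundred steps this is about $3\times10^{22}$.

Kargin (2005) proposed using a sparse irregular grid and interpolating the option value with functions fitted to the option at hand. He doubted that transitions between the points of such a grid could imitate a Wiener process, although he noted the encouraging results of Berridge and Schumacher (2004). Can his method be improved so that it keeps the sparse grid and still gives one probabilistic lattice for all options?

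It cannot, even for very simple options. The obstacle is that a martingale with $n$ terminal nodes has, along a typical path, only about $\log n$ significant factors. These factors change from path to path, so European prices need not reveal the shortage. A second exercise date does reveal it.

We measure this effect for baskets of independent Wiener factors, with basket volatility at most one. Consider long-only puts and calls with at most two exercise dates, whose strikes may differ. If $d\le\varepsilon^{-q}$ for a fixed $q<1$, pricing them to a small accuracy $\varepsilon$ takes $\varepsilon^{-\Theta(d)}$ nodes, as on a regular grid. If $d\ge1/\varepsilon$, it takes $\exp(\varepsilon^{-1+o(1)})$ nodes, where the upper bound has an extra factor $d$ if the lattice must be nonrandom. For European basket options, $O(d\varepsilon^{-4})$ nodes suffice.

Irregular lattices have a long history. They include the random trees of Broadie and Glasserman (1997), the quantization trees of Bally and Pagès (2003), and the weighted mesh of Belomestny, Kaledin and Schoenmakers (2019). The last of these costs about $\varepsilon^{-2d-14}$ operations in continuous time. The classical lower bounds for quantization (Graf and Luschgy 2000) and dynamic programming (Chow and Tsitsiklis 1989) use general Lipschitz functions of all $d$ variables, and so do not apply to baskets. Glasserman and Yu (2004) give lower bounds for polynomial regression. Bray (2022) shows that the random grid of Rust (1997) escapes the curse of dimensionality only if all but $O(\log d)$ state variables are nearly memoryless. His result is the closest in spirit, but it concerns one algorithm. The bounds here cover every choice of nodes and probabilities, and the pricing bound uses only puts and calls.

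Section 2 gives the definitions. Section 3 proves the entropy inequality and shows that it is sharp. Sections 4 and 5 give the lower and upper bounds for pricing. Section 6 applies them to interpolation, and Section 7 concludes.

## 2 Lattices and Basket Options

The factors are the coordinates of a standard $d$-dimensional Wiener process $B$, and all amounts are discounted. A *basket option* consists of weights $w$ with Euclidean norm $|w|\le1$, a finite set of dates $\mathcal T\subset[0,1]$, and payoffs $\pi_t$ for $t\in\mathcal T$. Its *value* is
$$\sup_\tau E\,\pi_\tau(w\cdot B_\tau),\tag{1}$$
where $\tau$ runs over stopping times with values in $\mathcal T$.

The option is *convex* if every $\pi_t$ is convex and 1-Lipschitz. It is *plain* if $w$ has nonnegative coordinates, $\mathcal T$ has at most two dates, and the payoffs are all puts $(K_t-y)^+$ or all calls $(y-K_t)^+$. The strikes $K_t$ are arbitrary real numbers.

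A *lattice* is a finite filtered probability space with an adapted $\mathbb R^d$-valued process $X_t$, $0\le t\le1$. The process need not be a martingale or a Markov chain. The lattice *price* is (1) with $X$ in place of $B$. The *size* of the lattice is the number of values of $X_1$.

A *random lattice* is drawn from a distribution that does not depend on the option. Its size is the largest size of a draw, and its price is the mean price over draws. A lattice, random or not, is *$\varepsilon$-accurate* for a class of options if every price in the class is within $\varepsilon$ of the value. For a random lattice this restricts only the bias.

Throughout, $\ell=\log(1/\varepsilon)$ and $\gamma$ is a standard normal variable. The letters $c$, $C$ and $\varepsilon_0$ denote positive absolute constants, which have not been optimized.

## 3 Nodes and Factors

Let $\mathcal F_0\subset\dots\subset\mathcal F_N$ be a filtration on a finite probability space, and let $Z$ be a random vector. Put $M_k=E[Z\mid\mathcal F_k]$ and $\Delta_k=M_k-M_{k-1}$. Define
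$$Q=\sum_{k=1}^N\Delta_k\Delta_k^{\top},\qquad V=E|Z-M_0|^2,\qquad \mathcal I=H(Z\mid\mathcal F_0)-H(Z\mid\mathcal F_N),$$
where $H$ is Shannon entropy in natural logarithms. The matrix $Q$ is the realized covariance. Let $\lambda_1\ge\lambda_2\ge\dots$ be its eigenvalues.

**Theorem 1.** *For every $\mu>0$,*
$$E\sum_j\min(\lambda_j,\mu)\le\sqrt{8\mu V\mathcal I}.\tag{2}$$

Remark: Neither the dimension nor the number of steps enters this bound, and the steps may be of any size.

**Corollary 2.** *Suppose that $Z$ takes $n$ values. For every integer $r\ge1$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\sum_{j>r}\lambda_j\le\frac{8V\log n}{\delta^2r}.$$

The proof combines three known devices: gradual observation through Gaussian noise, as in stochastic localization (Eldan 2020), the log-determinant potential of Lai and Wei (1982), and the Donsker–Varadhan inequality as used by Russo and Zou (2016).

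**Proof of Theorem 1:** By conditioning and the Cauchy–Schwarz inequality, we may assume that $\mathcal F_0$ is trivial and $M_0=0$.

We first record the information inequality. Let $\mathcal G$ be a $\sigma$-field, $p(z)=P(Z=z)$ and $q(z)=P(Z=z\mid\mathcal G)$. If $f(z)$ is a $\mathcal G$-measurable integrable variable for each $z$, then
$$\sum_zp(z)Ee^{f(z)}\le1\quad\Longrightarrow\quad Ef(Z)\le H(Z)-H(Z\mid\mathcal G).\tag{3}$$
Indeed, the hypothesis gives $E[e^{f(Z)}p(Z)/q(Z)]\le1$, and Jensen's inequality gives the conclusion.

Next we make $M$ continuous. Let $\chi_k$ be the unit vector that indicates the current atom of $\mathcal F_k$, and let $W^k$ be independent Wiener processes of matching dimensions. At time $t\in[k-1,k)$, observe $\theta\chi_k+W^k_\theta$ with $\theta=(t-k+1)/(k-t)$. Call the resulting filtration $\mathcal G_t$. By Bayes' formula, the conditional probabilities of the atoms are continuous, and they tend to $\chi_k$ as $t\uparrow k$. Thus $M_t=E[Z\mid\mathcal G_t]$ is a bounded continuous martingale that agrees with $M_k$ at integer times. Since $\mathcal G_N$ is $\mathcal F_N$ enlarged by independent noise, $\mathcal I$ is unchanged.

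Let $\langle M\rangle$ be the matrix of quadratic covariations, and set
$$R_t=(\mu\,\mathrm{Id}+\langle M\rangle_t)^{-1},\qquad L_t=-\log\det(\mu R_t),\qquad Y=\int_0^NR\,dM.$$
Then $dR=-R\,d\langle M\rangle R$ and $dL=\operatorname{tr}(R\,d\langle M\rangle)$. Consequently $E\,Z\cdot Y=E\,M_N\cdot Y=EL_N$, and the integral defining $Y$ has quadratic covariation $R_0-R_N\preceq\mathrm{Id}/\mu$.

The exponential supermartingale shows that $f(z)=\theta z\cdot Y-\theta^2|z|^2/(2\mu)$ satisfies $Ee^{f(z)}\le1$ for every $\theta>0$. By (3), $\theta EL_N\le\theta^2V/(2\mu)+\mathcal I$. Optimizing over $\theta$ gives
$$EL_N\le\sqrt{2V\mathcal I/\mu}.\tag{4}$$

To return to the discrete steps, apply Itô's formula to $(M_t-M_{k-1})^{\top}R_t(M_t-M_{k-1})$ on $[k-1,k]$. Since $R$ is decreasing,
$$E\,\Delta_k^{\top}R_N\Delta_k\le E\,\Delta_k^{\top}R_k\Delta_k\le E(L_k-L_{k-1}).$$
Hence $\Pi=\mu R_N$ satisfies $E\operatorname{tr}(\Pi Q)\le\mu EL_N$. Also $0\prec\Pi\preceq\mathrm{Id}$. Computing traces in an eigenbasis of $Q$, and then using $1-x\le-\log x$, we get
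$$\sum_j\min(\lambda_j,\mu)\le\operatorname{tr}(\Pi Q)+\mu\operatorname{tr}(\mathrm{Id}-\Pi)\le\operatorname{tr}(\Pi Q)+\mu L_N.$$
The expectation is at most $2\mu EL_N$, and (4) finishes the proof. QED.

**Proof of Corollary 2:** Assume $V>0$ and take $\mu=8V\log n/(\delta r)^2$. The right side of (2) is at most $\delta r\mu$. Therefore $\sum_j\min(\lambda_j,\mu)\le r\mu$ with probability at least $1-\delta$. On this event $\lambda_{r+1}<\mu$, so $\sum_{j>r}\lambda_j\le r\mu$. QED.

Can the inequality be improved? Only by a constant factor, as the following example shows. Divide $km$ coordinates into $m$ blocks of length $k$, where $m\le2^k$. Reveal a fair sign for each coordinate in turn, and then reveal a uniformly chosen block. Let $Z$ equal the signs divided by $\sqrt k$ on that block, and zero elsewhere.

Here $V=1$ and $n=m2^k\le4^k$. The first $km$ steps are $\pm e_i/(m\sqrt k)$, so all $km$ eigenvalues are at least $\mu=1/(km^2)$. The left side of (2) is $1/m$, and the right side is less than $4/m$. For even $k$ and $r=km/2$, every path has $\sum_{j>r}\lambda_j\ge(\log n)/(6r)$. Thus the order in Corollary 2 is attained for $r$ ranging from about $\log n$ to $\sqrt n$.

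If a lattice matches the first two moments exactly and takes short steps, (3) alone gives an explicit bound.

**Theorem 3.** *Suppose that each of the $N$ steps of a lattice has conditional mean zero, conditional covariance $\mathrm{Id}/N$, and length at most $\kappa\sqrt{d/N}$. Then its size is at least $\binom{N+d}{d}^{1/(2\kappa^2)}$.*

**Proof:** Rescale the covariance to $\mathrm{Id}$ and put $\beta=\kappa^2d$. Condition on the past at a moment when $m$ steps remain. Let $S$ be their sum and $\Delta$ the first of them.

For a fixed $y$ with $|y|^2\le\beta$, the variable $y\cdot S/\beta$ is a sum of $m$ martingale differences that are bounded by 1 and have conditional variances at most $1/\beta$. Bennett's estimate gives
$$\log Ee^{\theta y\cdot S/\beta}\le m(e^\theta-1-\theta)/\beta.$$
Apply (3) to $S$, with $f(z)=[\theta\Delta\cdot z-m(e^\theta-1-\theta)]/\beta$ and $\theta=\log(1+d/m)$. Since $E\,\Delta\cdot S=d$ and $\theta\ge d/(m+d/2)$, this step lowers the entropy of the terminal node by at least
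$$\frac{(d+m)\theta-d}{\beta}\ge\frac{1}{2\kappa^2}\log\Big(1+\frac dm\Big).$$
Now sum over $m=1,\dots,N$. QED.

He's lattice has $\kappa=1$, so no lattice with equally short steps improves on its size by more than a square root. However, accurate prices require neither exact moments nor short steps. For a bound that assumes only accurate prices we need Theorem 1.

## 4 Lower Bound

**Theorem 4.** *Let $\varepsilon\le\varepsilon_0$, and let $N$ be a power of two with $2\le N\le\varepsilon^{-1}\ell^{-20}$. Suppose that a possibly random lattice of size $n$ is $\varepsilon$-accurate for all plain options with dates in $\{0,1/N,\dots,1\}$. Then*
$$\log n\ge c\,d\log(1+N/d).$$

**Proof:** We show that accurate prices force the realized covariance to spread over many directions. Include the draw of the lattice in $\mathcal F_0$. All dates below are multiples of $1/N$. A quantity is *negligible* if it is $O(\varepsilon^3)$, as is $\ell^Ce^{-c\ell^2}$.

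*Step 1: Random baskets.* Let $v$ be uniform on the sphere of radius $\sqrt d$, independently of the lattice. Let $v_1$ and $v_2$ be its positive and negative parts, and let $v_3=v_1+v_2$. Write $u$ for any of these three vectors. Then $u/\sqrt d$ is a long-only basket with volatility $\sigma=|u|/\sqrt d\le1$.

From now on $E$ includes the average over $v$, $E_v$ is this average alone, and $E_s$ conditions on $\mathcal F_s$ and $v$.

We have $E_v(v\cdot x)^2=|x|^2$ and $E_v|v\cdot x|\ge|x|/2$. Therefore the norm $\|x\|=4E_v|v_1\cdot x|$ satisfies
$$|x|\le\|x\|,\qquad E_v|u\cdot x|\le\|x\|/2,\qquad P_v(|u\cdot x|>\lambda\|x\|)\le Ce^{-c\lambda^2}.\tag{5}$$
The last bound is concentration on the sphere, applied to the $|x|$-Lipschitz function $v\mapsto u\cdot x$ (Vershynin 2018, Chapter 5).

For a symmetric matrix $A$ with Frobenius norm $\|A\|_F$, we also have
$$E_v|v^{\top}Av|\ge c\|A\|_F.\tag{6}$$
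Indeed, the left side is unchanged when $v$ is replaced by a standard Gaussian vector. The form then has second moment at least $2\|A\|_F^2$, and the $L^1$ and $L^2$ norms of Gaussian quadratic polynomials are equivalent with absolute constants (Janson 1997, Chapter 5).

*Step 2: A bounded martingale.* Put $x_t=X_t/\sqrt d$, which is integrable because European prices are finite. A European put and call give $E(|v_1\cdot x_1|-\ell/8)^+\le3\varepsilon$. If $\|x\|>\ell$, Jensen's inequality gives $E_v(|v_1\cdot x|-\ell/8)^+\ge\|x\|/8$. Hence, with
$$Z=x_1\mathbf 1\{\|x_1\|\le\ell\},\qquad M_t=E_tZ,$$
we have $E\|x_1-Z\|\le24\varepsilon$, $\|M_t\|\le\ell$ and $H(Z\mid\mathcal F_0)\le\log n$.

The identity $|\alpha-\beta|=2\max(\alpha,\beta)-\alpha-\beta$ expresses
$$E\big|E_t(K-u\cdot x_1)^+-(K-u\cdot x_t)^+\big|$$
through a two-date put and two European puts. This quantity is therefore within $4\varepsilon$ of its counterpart in the Wiener model. Letting $K\to\infty$ gives $E|u\cdot(E_tx_1-x_t)|\le4\varepsilon$.

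Thus $U_t=u\cdot M_t$ satisfies $E|U_t-u\cdot x_t|\le16\varepsilon$. It follows that plain options written on $U$ are priced within $33\varepsilon$ on average over $v$, even if their strikes depend on $v$.

*Step 3: Conditional prices.* Fix dates $s<t$, and put $h=t-s$ and $\Delta=M_t-M_s$. For a strike $K$, let
$$\mathrm{Call}=E_s(U_t-K)^+,\qquad \mathrm{call}(y)=E_\gamma(y+\sigma\sqrt h\,\gamma-K)^+.$$
Define $\mathrm{Put}$ and $\mathrm{put}(y)$ in the same way, and set
$$g(K,y)=|\mathrm{Call}-\mathrm{call}(y)|+|\mathrm{Put}-\mathrm{put}(y)|-|U_s-y|.$$
Put–call parity gives $g\ge0$. In the Wiener model $g=0$, because $\mathrm{call}$ increases and $\mathrm{put}$ decreases. This is the additivity of stop-loss premiums for comonotone risks (Dhaene et al. 2002).

With $K'=K-\mathrm{put}(y)$ and $K''=K+\mathrm{call}(y)$, parity also gives
$$|\mathrm{Put}-\mathrm{put}(y)|=2\max\{\mathrm{Call},(U_s-K')^+\}-\mathrm{Call}-(U_s-K'),$$
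$$|\mathrm{Call}-\mathrm{call}(y)|=2\max\{\mathrm{Put},(K''-U_s)^+\}-\mathrm{Put}-(K''-U_s).$$
So $Eg$ is a fixed linear combination of prices of plain options, and the same combination of their values is zero. Hence $Eg(K,y)\le C\varepsilon$ for all $K$ and $y$.

Let $D(z)=E_s|u\cdot\Delta-z|-E_\gamma|\sigma\sqrt h\,\gamma-z|$. Since $\mathrm{call}+\mathrm{put}$ is 1-Lipschitz,
$$|D(K-U_s)|\le g(K,y)+2|U_s-y|.$$
Take $r\in[\sqrt h,\ell^3]$, so that $r\ge\sqrt\varepsilon$. Average this inequality over $|y-U_s|\le\sqrt\varepsilon$ and integrate it over $|K-U_s|\le r$.

When $|U_s|\le\ell^2$, the pairs $(K,y)$ lie in the fixed region $\{|y|\le2\ell^2,\ |K-y|\le2r\}$, whose area is $16\ell^2r$. The event $|U_s|>\ell^2$ contributes negligibly, by (5) and the bound $|D|\le E_s|u\cdot\Delta|+1$. Therefore
$$E\int_{-r}^r|D(z)|\,dz\le C\ell^2r\sqrt\varepsilon\le\ell^{-7}r/\sqrt N.$$

Now let $\phi_r(y)=\int_{-r}^r|y-z|\,dz-r^2$. This convex function equals $y^2$ for $|y|\le r$ and $2r|y|-r^2$ otherwise. We have proved that
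$$E\big|E_s\phi_r(u\cdot\Delta)-E_\gamma\phi_r(\sigma\sqrt h\,\gamma)\big|\le\ell^{-7}r/\sqrt N\qquad(\sqrt h\le r\le\ell^3).\tag{7}$$

*Step 4: Four consequences of (7).* Put $a=\ell\sqrt h$.

First, Jensen's inequality gives $E_v\phi_a(v_1\cdot\Delta)\ge\phi_a(\|\Delta\|/4)\ge\phi_a(\|\Delta\|)/16$. By (7), $E\phi_a(\|\Delta\|)\le32h$. Doob's inequality yields
$$P\Big(\max_{s\le t'\le t}\|M_{t'}-M_s\|>a\Big)\le32\ell^{-2}.\tag{8}$$

Second, define
$$\Gamma=E_s\big[\Delta\Delta^{\top}\mathbf 1\{\|\Delta\|\le a\}\big],\qquad \zeta=aE_s\big[\|\Delta\|\mathbf 1\{\|\Delta\|>a\}\big],$$
and $\rho=\|\Gamma-(h/d)\mathrm{Id}\|_F+2\zeta$. We claim that
$$E\rho\le\ell^{-3}\sqrt{h/N}.\tag{9}$$

To bound $\zeta$, take $r=a/12$. The function $\phi_{2r}-\phi_r$ is at least $(2r|y|-3r^2)^+$. When $\|\Delta\|>a$, its $v$-average at $v_1\cdot\Delta$ is therefore at least $a\|\Delta\|/48$. Its mean at $\sigma\sqrt h\,\gamma$ is negligible. So (7) gives $E\zeta\le C\ell^{-6}\sqrt{h/N}$.

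To bound the other term, take $r=\ell a$. When $\|\Delta\|\le a$, replacing $\phi_r(u\cdot\Delta)$ by $(u\cdot\Delta)^2$ has a negligible effect, by (5). The same is true of the Gaussian term. When $\|\Delta\|>a$, we have $E_v\phi_r(u\cdot\Delta)\le\ell a\|\Delta\|$. Thus the form $q(x)=x^{\top}(\Gamma-(h/d)\mathrm{Id})x$ satisfies $E|q(u)|\le C\ell^{-5}\sqrt{h/N}$. Since $q(v)=2q(v_1)+2q(v_2)-q(v_3)$, inequality (6) proves (9).

Third, $\|\Delta\|\le2\ell$ and $|\Delta|^2\le4E_v(v_1\cdot\Delta)^2$. Taking $r=\ell^3$ in (7) and using (5), we obtain
$$E|\Delta|^2\le8h\qquad\text{if }h\ge N^{-1/2}.\tag{10}$$

Fourth, let $h=1/N$, $r=2\sqrt h$ and $F_r=2\phi_r-\phi_{2r}$. Then $F_r''\le2$, $F_{2r}(y)=4F_r(y/2)$, and $\min(y^2,r^2)\le F_r(y)\le\min(y^2,2r^2)$. Hence
$$2F_r(v_1\cdot\Delta)+2F_r(v_2\cdot\Delta)-F_{2r}(v_3\cdot\Delta)\le\min\{(v\cdot\Delta)^2,32h\}.$$
Apply (7) to each term, using $|v_1|^2+|v_2|^2=|v_3|^2=d$. The mean of the left side is at least $2hE\min(\gamma^2,4)-h-C\ell^{-7}h$. This exceeds $h/2$, since $E\min(\gamma^2,4)>0.9$. Jensen's inequality in $v$ gives $E\min(|\Delta|^2,32h)\ge h/2$, and so
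$$E\min(|\Delta|^2,1/N)\ge\frac1{64N}\qquad\text{if }h=1/N.\tag{11}$$

*Step 5: The realized covariance is spread out.* Consider dyadic intervals $I=[s,t]$ of length $h\ge1/N$. Call $I$ *regular* if its $\rho$ is at most $\ell^{-1}\sqrt{h/N}$ and the event in (8) does not occur. An interval is irregular with probability at most $33\ell^{-2}$. Each step lies in at most $2\ell$ dyadic intervals. For small $\varepsilon_0$, they are all regular except with probability at most $1/128$.

Define matrices $A_I$ recursively. If $I$ is irregular, $A_I=0$. If $I$ is a regular single step, $A_I=\min\{1,1/(N|\Delta|^2)\}\Delta\Delta^{\top}$. Otherwise $A_I$ is the sum of the matrices of its two halves.

The matrix $A_I$ is known at the end of $I$. If $Q_I$ is the realized covariance of $M$ over $I$, then $0\preceq A_I\preceq Q_I$. By construction and (11),
$$\operatorname{tr}A_I\le h,\qquad E\operatorname{tr}A_I\ge h/128.\tag{12}$$

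We claim that every bounded $\mathcal F_s$-measurable matrix $A\succeq0$ satisfies
$$E_s\operatorname{tr}(AA_I)\le(h/d)\operatorname{tr}A+\ell^{-1}\sqrt{h/N}\,\|A\|_F.\tag{13}$$
Let $\Phi(x)=\phi_b(|A^{1/2}x|)$, where $b=a\|A\|_F^{1/2}$. This function is convex and continuously differentiable. It equals $x^{\top}Ax$ when $\|x\|\le a$, and it never exceeds $2a\|A\|_F\|x\|$.

Expand $\Phi(M_{t'}-M_s)$ to first order at each step of $I$. The linear terms have conditional mean zero. The remainders are nonnegative, and on a regular interval they sum to $\operatorname{tr}(AQ_I)$. Therefore
$$E_s\operatorname{tr}(AA_I)\le E_s\Phi(\Delta)\le(h/d)\operatorname{tr}A+\rho\|A\|_F.$$
The variable $\rho$ is $\mathcal F_s$-measurable, and $A_I=0$ when it exceeds its threshold. This proves (13).

Fix a dyadic interval $J$ of length $T\ge1/N$, and put $m=\min(d,TN)$. Let $S(h)$ be the sum of $E\|A_I\|_F^2$ over its dyadic subintervals of length $h$. Then $S(1/N)\le T/N$. For each of the $T/(2h)$ pairs of halves, apply (13) to the right half, taking for $A$ the matrix of the left half. By the Cauchy–Schwarz inequality,
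$$S(2h)\le S(h)+Th/d+\ell^{-1}\sqrt{2TS(h)/N}.$$
There are at most $2\ell$ levels, so $S^*=\max_hS(h)$ satisfies
$$S^*\le T/N+T^2/d+\sqrt{8TS^*/N}.$$
The last term is at most $S^*/2+4T/N$. Hence $E\|A_J\|_F^2\le S^*\le12T^2/m$.

Take $\mu=768T/m$ and use $\min(\lambda,\mu)\ge\lambda-\lambda^2/(4\mu)$. By (12) and the monotonicity of eigenvalues,
$$E\sum_j\min(\lambda_j(Q_J),\mu)\ge\frac T{128}-\frac{3T^2}{m\mu}=\frac T{256}.\tag{14}$$

*Step 6: Adding up the information.* Take the consecutive intervals $J=[1-2T,1-T]$ with $T=2^{-j}$ and $1\le j\le\lceil\frac12\log_2N\rceil$. By (10), $E|Z-M_{1-2T}|^2\le16T$. Theorem 1 extends to random lattices by conditioning on the draw and using the Cauchy–Schwarz inequality. Together with (14), it gives
$$H(Z\mid\mathcal F_{1-2T})-H(Z\mid\mathcal F_{1-T})\ge c\min(d,TN).$$
The left sides sum to at most $\log n$. The right sides do not increase with $j$, so $\log n\ge c\Sigma/2$, where
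$$\Sigma=\sum_{j=1}^{\log_2N}\min(d,2^{-j}N).$$
Finally, $d\log\frac{d+2x}{d+x}\le\min(d,x)$. Summing over $x=2^{-j}N$ gives $d\log(1+N/d)\le1+\Sigma\le2\Sigma$. QED.

## 5 Upper Bound

Theorem 4 stops improving when $N$ reaches about $1/\varepsilon$. The next theorem shows that this is the right threshold.

**Theorem 5.** *For every $d$ and every $\varepsilon\le\varepsilon_0$, there is a nonrandom martingale lattice that is $\varepsilon$-accurate for all convex basket options and satisfies*
$$\log n\le\min\{Cd\ell,\ \log d+C\varepsilon^{-1}\ell^{3/2}\}.$$
*For a random lattice, the term $\log d$ can be dropped.*

**Corollary 6.** *Let $n^*$ be the least size of a possibly random lattice that is $\varepsilon$-accurate for plain options. For $\varepsilon\le\varepsilon_0$,*
$$c\min(d,\varepsilon^{-1}\ell^{-20})\le\log n^*\le C\min(d\ell,\varepsilon^{-1}\ell^{3/2}).$$
*If $d\le\varepsilon^{-q}$ for a fixed $q<1$, then $\log n^*$ is of exact order $d\ell$ as $\varepsilon\to0$. The same statements hold for the class of all convex basket options.*

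The corollary follows from Theorem 5 and from Theorem 4 with the largest admissible $N$.

**Proof of Theorem 5:** Rescaling the payoffs, we may assume that $|w|=1$. Let $t_k=(k/N)^2$ for $0\le k\le N+1$. Define
$$\psi_k=\max\{\pi_t:t\in\mathcal T\cap[t_k,t_{k+1})\},$$
and allow exercise at index $k$ only when this set of dates is nonempty. For a sequence $S_0,\dots,S_N$, let $\mathcal V(S)$ be the optimal stopping value with payoffs $\psi_k(S_k)$.

Suppose that $(S,S')$ is the sequence of partial sums of independent centered pairs. Backward induction shows that neither stopping value changes if we use the joint filtration, or any larger one in which future increments are independent of the past. Since $S-S'$ is a martingale and each $\psi_k$ is 1-Lipschitz,
$$|\mathcal V(S)-\mathcal V(S')|\le\big(E(S_N-S'_N)^2\big)^{1/2}.\tag{15}$$

*Time steps.* Put $S^-_k=w\cdot B_{t_k}$ and $S^+_k=w\cdot B_{t_{k+1}}$. The option value lies between $\mathcal V(S^-)$ and $\mathcal V(S^+)$. For the lower bound, commit at time $t_k$ to the date that attains $\psi_k(S_k^-)$. For the upper bound, postpone the payoff chosen in $[t_k,t_{k+1})$ until $t_{k+1}$. In both cases Jensen's inequality shows that waiting cannot lower the expected payoff.

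Let $\beta_0=0$ and $\beta_j=\sqrt{2j-1}/N$ for $j\ge1$. With independent standard normal $\gamma_j$, realize $S^-_k$ as $\sum_{j=0}^k\beta_j\gamma_j$ and $S^+_k$ as $\sum_{j=0}^k\beta_{j+1}\gamma_j$. By (15),
$$|\mathcal V(S^+)-\mathcal V(S^-)|^2\le\sum_{j=0}^N(\beta_{j+1}-\beta_j)^2\le\frac{2+\log N}{N^2}.$$
For $N=\lceil C\varepsilon^{-1}\sqrt\ell\rceil$, the option value is therefore within $\varepsilon/2$ of $\mathcal V(S^-)$. In the lattices below, both the process and the filtration are constant on each $[t_k,t_{k+1})$. Their prices are thus $\mathcal V((w\cdot X_{t_k})_k)$.

*A regular grid.* Let $\delta=\varepsilon/N$. Round each coordinate of each increment $B_{t_j}-B_{t_{j-1}}$ to the nearest point of $\delta\mathbb Z\cap[-\ell,\ell]$. The rounding errors are independent and centered, with variances at most $2\delta^2$. By (15), the price is within $\sqrt{2N}\delta\le\varepsilon/2$ of $\mathcal V(S^-)$. The size is at most $(2N\ell/\delta+1)^d\le e^{Cd\ell}$.

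*A random tree.* This is a variant of the tree of Broadie and Glasserman (1997). Draw $b$ standard Gaussian vectors. At step $j$, choose one of them uniformly and move by $\beta_j$ times that vector, with a fair sign. The size is at most $(2b)^N$.

Let $\nu_w$ be the uniform law on the $2b$ signed projections of the vectors on $w$, and let $W_2$ be the quadratic Wasserstein distance. Couple each step optimally with a normal variable. Since $\sum_{j\le N}\beta_j^2=1$, inequality (15) shows that the price is within $W_2(\nu_w,\gamma)$ of $\mathcal V(S^-)$.

The empirical law of $b$ standard normal variables satisfies $EW_2^2\le Cb^{-1/2}$ (Fournier and Guillin 2015, Theorem 1). Symmetrizing it cannot increase $W_2$, because $W_2^2$ is convex. So $b=\lceil C\varepsilon^{-4}\rceil$ gives $EW_2(\nu_w,\gamma)\le\varepsilon/8$. This proves the claim for random lattices.

*A nonrandom tree.* Draw $d$ independent trees of this kind, and let the lattice select one of them uniformly at time zero. Its price is within
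$$f(w)=\frac1d\sum_{i=1}^dW_2(\nu^i_w,\gamma)$$
of $\mathcal V(S^-)$. Let $\Xi$ be the $db\times d$ matrix of all sampled vectors. Then $f(w)$ is a $(db)^{-1/2}$-Lipschitz function of the standard Gaussian vector $\Xi w$. Gaussian concentration gives
$$P(f(w)>\varepsilon/4)\le e^{-db\varepsilon^2/128}.$$

The unit sphere has an $(\varepsilon/12)$-net of at most $(36/\varepsilon)^d$ points. The operator norm of $\Xi$ exceeds $3\sqrt{db}$ with probability at most $e^{-db/2}$. Hence, for some draw, $f\le\varepsilon/4$ on the net and $f$ is 3-Lipschitz. For this draw $f\le\varepsilon/2$ on the whole sphere, and the size is at most $d(2b)^N$. QED.

## 6 Application

Kargin's recursion averages interpolated values over a cluster of descendants of each point of a grid $G$. Suppose that the interpolation has the form
$$\widehat f(y)=\sum_{z\in G}\alpha(y,z)\widehat f(z),\qquad\alpha\ge0,\qquad\sum_z\alpha(y,z)=1,$$
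and that the grid, descendants and weights do not depend on the option. This covers nearest neighbors, simplicial interpolation, Shepard's method and normalized Gaussian kernels.

Choosing a descendant $y$, and then a point $z$ with probability $\alpha(y,z)$, defines a Markov chain on $G$. The recursion is the Bellman equation of this chain. If it meets the accuracy requirement of Theorem 4, then
$$|G|\ge(1+N/d)^{cd},$$
whether the grid is deterministic or random. In particular, no such scheme prices all plain options with a grid polynomial in $d$ and $1/\varepsilon$.

Early exercise is essential to this conclusion. Let $\xi$ be uniform on the $2db$ signed vectors of the nonrandom tree, and put $X_t=\sqrt t\,\xi$. This lattice has size $O(d\varepsilon^{-4})$. Since $f\le\varepsilon/2$, it prices every European basket option with a 1-Lipschitz payoff within $\varepsilon/2$.

It is also essential that the weights ignore the option. Let $G$ consist of the points $j\delta e_i$ with $|j\delta|\le\sqrt d\,N\ell$, where $N$ and $\delta$ are as in Section 5. Given a unit vector $w$, choose $i$ with $|w_i|\ge d^{-1/2}$. Apply the regular construction to the single factor $w\cdot B$ with mesh $|w_i|\delta$, and place each state $S$ at the grid point $(S/w_i)e_i$. The resulting chain prices every convex option on this basket within $\varepsilon$. Thus one fixed grid of $O(d^{3/2}\varepsilon^{-3}\ell^2)$ points serves all baskets, once the weights may depend on $w$.

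## 7 Conclusion

The entropy of a lattice's terminal node limits the number of factors that its paths can display. In the Wiener model, two-date basket puts and calls detect this limit. They determine the logarithm of the necessary lattice size up to powers of $\log(1/\varepsilon)$. A method with a polynomial grid must therefore give up probabilistic weights or adapt to the option, as Kargin's method does.

The exact power of the logarithm remains open. The pricing lower bound also uses strikes that differ between the two dates, and it has not been proved here for lognormal assets.
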